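# On Shapiro's conjecture about the duality gap in linear conic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex cone has property (B) of Shapiro and Nemirovski if a linear conic problem over it and its dual have the same value whenever both are feasible. Shapiro conjectured that these are exactly the cones whose nontrivial faces are all polyhedral, and Zălinescu disproved both implications in $\mathbb{R}^4$. In this note we give a short, self-contained proof of Zălinescu's theorem. The "if" part fails for a cone given by two second-order cone inequalities. The "only if" part fails for the cone over the sum of a disc and a ball, which is one of Zălinescu's cones described differently. The duality theory needed reduces to one separation argument, and no dual cone has to be computed.

**Key words:** Linear conic problems, duality gap, polyhedral faces, smooth cones.

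## 1 Introduction

Shapiro and Nemirovski [5] asked over which cones a feasible pair of dual linear conic problems never has a duality gap. Let $K\subset\mathbb{R}^n$ be a closed convex cone with dual cone $K^+:=\{x^*\in\mathbb{R}^n\mid \langle x,x^*\rangle\ge 0\ \forall x\in K\}$. Let $M\subset\mathbb{R}^n$ be a linear subspace and $\overline{x},\overline{x}^*\in\mathbb{R}^n$. In the notation of [6], the two problems are

(P) $\quad\min\ \langle x,\overline{x}^*\rangle$ s.t. $x\in(\overline{x}+M)\cap K$,

(D) $\quad\max\ \langle \overline{x},x^*\rangle$ s.t. $x^*\in M^\perp\cap(\overline{x}^*-K^+)$,

and their values are $v_P$ and $v_D$. (A consistent constraint $Ax+b=0$, as in [5], corresponds to $M=\ker A$ and $A\overline{x}+b=0$, and its multiplier $y$ to $x^*=-A^*y$.) The cone $K$ has *property* (B) if $v_P=v_D\in\mathbb{R}$ for all $M$, $\overline{x}$, $\overline{x}^*$ making both problems feasible.

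Shapiro conjectured that (B) is equivalent to the polyhedrality of all nontrivial faces of $K$, that is, of the faces other than $\{0\}$ and $K$. Zălinescu [6] showed that each implication fails in $\mathbb{R}^4$. Afterwards Lourenço [3], answering a question from [6], proved that (B) holds when the nontrivial faces of $K$ and the nontrivial exposed faces of $K^+$ are all polyhedral.

Our aim is a simpler proof of the result of [6].

For the "if" part, [6] glues a half-ball to a circular cone, reads the faces of this body from a picture and transfers them to $\mathbb{R}^4$ by two propositions on bases. It then calculates the dual cone and the dual feasible set. We use another cone, whose faces are bounded in dimension by a supporting hyperplane, and whose dual value is found by testing on one curve.

For the "only if" part, [6] combines a lower semicontinuity result for value functions, biconjugation, an interiority condition and the calculation of a dual norm. We keep the cone of [6], but replace these steps by a separation argument and the symmetry between (P) and (D).

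We use only basic facts of finite dimensional convexity, for which we refer to [4]. Two disjoint nonempty convex sets can be separated by a hyperplane, and a convex set has a supporting hyperplane at each boundary point. One has $K^{++}=K$. A face $F\neq K$ of $K$ is a closed convex cone disjoint from $\operatorname{int}K$. Finally, a closed convex cone of dimension at most two is polyhedral.

Suppose that both problems are feasible. If $x$ is feasible for (P), $x^*$ is feasible for (D) and $y^*:=\overline{x}^*-x^*$, then $\langle x-\overline{x},x^*\rangle=0$, and so $\langle x,\overline{x}^*\rangle-\langle\overline{x},x^*\rangle=\langle x,y^*\rangle\ge0$. Thus both values are finite and

$$v_P-v_D=\inf\big\{\langle x,y^*\rangle \;\big|\; x\in(\overline{x}+M)\cap K,\ \ y^*\in(\overline{x}^*+M^\perp)\cap K^+\big\}\ge 0. \tag{1}$$

The right-hand side is unchanged when $(K,M,\overline{x})$ and $(K^+,M^\perp,\overline{x}^*)$ are interchanged. It depends on $\overline{x}$ and $\overline{x}^*$ only through $\overline{x}+M$ and $\overline{x}^*+M^\perp$, so it suffices to check (B) for $\overline{x}\in K$ and $\overline{x}^*\in K^+$. For such data both problems are feasible.

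## 2 Smooth cones have no duality gap

The following alternative is classical. It underlies Slater's condition and facial reduction [2], and related vectors occur in [6, Section 2]. We include the proof.

**Proposition 1** *Let $\overline{x}\in K$, $\overline{x}^*\in K^+$ and $v_P>v_D$. Then there are nonzero vectors $u\in K\cap M$ and $u^*\in K^+\cap M^\perp$ such that $\langle\overline{x},u^*\rangle=\langle u,\overline{x}^*\rangle=0$.*

Proof. By the definition of $v_P$, the nonempty convex sets $\{(x,r)\in K\times\mathbb{R}\mid r>\langle x,\overline{x}^*\rangle\}$ and $(\overline{x}+M)\times\{v_P\}$ are disjoint. So there is $(u^*,\lambda)\neq(0,0)$ such that

$$\langle x,u^*\rangle+\lambda r\ \ge\ \langle z,u^*\rangle+\lambda v_P\qquad\text{for all } x\in K,\ \ r>\langle x,\overline{x}^*\rangle,\ \ z\in\overline{x}+M.$$

Letting $r\to\infty$ gives $\lambda\ge0$, and varying $z$ gives $u^*\in M^\perp$. Now let $r\downarrow\langle x,\overline{x}^*\rangle$. Since $K$ is a cone, we get

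$$u^*+\lambda\overline{x}^*\in K^+,\qquad \langle\overline{x},u^*\rangle+\lambda v_P\le0. \tag{2}$$

If $\lambda>0$, then (2) says that $-u^*/\lambda$ is feasible for (D) with objective value at least $v_P>v_D$, which is impossible. Hence $\lambda=0$ and $u^*\ne0$. As $\overline{x}\in K$, (2) now gives $u^*\in K^+$ and $\langle\overline{x},u^*\rangle=0$. By the symmetry of (1), the same argument provides $u$. □

We call $K$ *smooth* if, for each nonzero $u\in K$, the set $K^+\cap u^\perp$ is contained in a ray. The next statement is essentially the dual form of [5, Prop. 3].

**Corollary 2** *Every smooth closed convex cone $K\subset\mathbb{R}^n$ has property* (B).

Proof. Suppose that $\overline{x}\in K$, $\overline{x}^*\in K^+$ and $v_P>v_D$, and take $u,u^*$ from Proposition 1. Both $\overline{x}^*$ and $u^*\neq0$ lie in $K^+\cap u^\perp$, so $\overline{x}^*\in\mathbb{R}u^*\subset M^\perp$. Then $y^*=0$ is allowed in (1), and $v_P=v_D$, a contradiction. □

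We now state Shapiro's conjecture (see [6, Conjecture 3]).

**Conjecture 3** *A closed convex cone in $\mathbb{R}^n$ has property* (B) *if and only if each of its nontrivial faces is polyhedral.*

## 3 Two counter-examples to Conjecture 3

**Theorem 4** (Zălinescu [6]) *There are pointed closed convex cones $K_1,K_2\subset\mathbb{R}^4$ with nonempty interior such that:*

(a) *all nontrivial faces of $K_1$ are polyhedral, but $K_1$ does not have property* (B);

(b) *$K_2$ has property* (B), *but one of its nontrivial faces is not polyhedral.*

Proof. (a) Let $K_1:=C_1\cap C_2$, where

$$C_1:=\{x\in\mathbb{R}^4\mid x_1^2\le x_2x_3,\ \ x_2,x_3\ge0\},\qquad C_2:=\{x\in\mathbb{R}^4\mid x_1^2+x_2^2\le x_4^2,\ \ x_4\ge0\}.$$

Each $C_i$ is linearly isomorphic to $Q\times\mathbb{R}$, where $Q\subset\mathbb{R}^3$ is the circular cone. For $C_1$ this is seen by writing its conditions as $\|(2x_1,\,x_2-x_3)\|\le x_2+x_3$, with the Euclidean norm. So $K_1$ is a closed convex cone. It has $(0,1,1,2)$ as an interior point, and it is pointed because $x_2,x_3\ge0$ and $x_4\ge|x_1|$ on $K_1$.

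Let $F$ be a nontrivial face of $K_1$ and $p$ a relative interior point of $F$. Since $p\notin\operatorname{int}K_1$, it is a boundary point of some $C_i$. A hyperplane $H$ supporting $C_i$ at $p$ contains $F$, by the choice of $p$. A supporting hyperplane meets $Q\times\mathbb{R}$ within the product of a ray and $\mathbb{R}$. Hence $\dim F\le\dim(H\cap C_i)\le2$, and $F$ is polyhedral.

Take

$$\overline{x}:=(0,0,0,1)\in K_1,\qquad \overline{x}^*:=(-1,0,0,1)\in K_1^+,\qquad M:=\{x\mid x_2=x_4=0\}.$$

Problem (P) is to minimize $x_4-x_1$ over the points of $K_1$ with $x_2=0$ and $x_4=1$. At these points $x_1^2\le x_2x_3=0$, so $v_P=1$.

A feasible point of (D) has the form $x^*=(0,\alpha,0,\beta)$, with objective value $\beta$. For $\varepsilon>0$, pairing $\overline{x}^*-x^*\in K_1^+$ with $(1,\varepsilon,1/\varepsilon,1+\varepsilon)\in K_1$ gives

$$\varepsilon-\alpha\varepsilon-\beta(1+\varepsilon)\ge0.$$

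Letting $\varepsilon\downarrow0$ we get $\beta\le0$. Since $x^*=0$ is feasible, $v_D=0<1=v_P$.

(b) Let $U$ be the closed Euclidean unit ball of $\mathbb{R}^3$, let $\Delta:=\{x\in U\mid x_3=0\}$, and set

$$K_2:=\mathbb{R}_+\big((\Delta+U)\times\{1\}\big).$$

The set $\Delta+U$ is compact and convex with nonempty interior, so $K_2$ is a pointed closed convex cone with nonempty interior. The function $x_4-x_3$ is nonnegative on $K_2$. Its zero set in $K_2$ is therefore a face, namely

$$\mathbb{R}_+\{(x_1,x_2,1,1)\mid x_1^2+x_2^2\le1\}.$$

This face is nontrivial, and it is not polyhedral because it has a disc as a section.

By Corollary 2 it remains to see that $K_2$ is smooth. Up to a positive factor, a nonzero $u\in K_2$ can be written as $(d+b,1)$ with $d\in\Delta$ and $b\in U$; fix such $d$ and $b$. Let $(w,t)\in K_2^+\cap u^\perp$, where $w\in\mathbb{R}^3$. The function $\langle\cdot,w\rangle+t$ is nonnegative on the ball $d+U$ and vanishes at $d+b$. So $b$ minimizes $\langle\cdot,w\rangle$ on $U$, which gives $w=-\|w\|b$. Together with $t=-\langle d+b,w\rangle$, this yields

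$$(w,t)=\|w\|\,\big(-b,\ \langle d+b,b\rangle\big).$$

Thus $K_2^+\cap u^\perp$ is contained in a ray. □

The gap in (a) comes from a familiar degeneracy of the second-order cone: the inequality $x_1^2\le x_2x_3$ forces $x_1=0$ when $x_2=0$, but allows every $x_1$ when $x_2>0$ and $x_3$ is large (see [1] and [7, Example 4]). A finite gap is usually obtained by adding a linear bound on $x_1$, which creates a three-dimensional nonpolyhedral face. The curved bound $C_2$ keeps the gap and avoids that face. An intersection of two circular cylinders appears in [3, Section 5], where it gives a cone that does have property (B).

In (b), the set $\Delta+U$ coincides with the dual unit ball $D_*$ computed in [6, Section 4]. Writing it as a sum makes both the flat face and the smoothness immediate.

Two further conclusions of [5] and [6] follow at once. First, each nontrivial face of $K_2^+$ lies in $K_2^+\cap u^\perp$ for some nonzero $u\in K_2$, and so is a ray. Hence a cone whose nontrivial faces are all rays can have a dual with a nonpolyhedral nontrivial face.

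Second, the dimension in Theorem 4 is the least possible. In the situation of Proposition 1 we have $\overline{x}\notin M$, since otherwise $x=0$ is allowed in (1). As $M+\mathbb{R}\overline{x}\subset(u^*)^\perp$, we get $\dim M\le n-2$. By symmetry $\dim M^\perp\le n-2$, and adding the two inequalities gives $n\ge4$. So for $n\le3$ every closed convex cone has property (B), as in [5, Prop. 4], and its nontrivial faces are polyhedral because they have dimension at most two.
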